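# Lower bounds for importance-weighted E-steps: more samples can give a worse generative model

Claude

*Autonomous unpublished manuscript*

## Abstract

The *VAEM* algorithm of Kim [2019] fits a proposal by maximizing the ELBO and corrects the E-step with $m$ importance samples, using an annealing weight $\alpha$. We show that this correction can itself create the estimation error, and that other monotone weighting rules do not avoid the problem.

Our example is a well-specified probabilistic PCA model with $d$ latent variables and incomplete data. We work with population updates, the optimal diagonal Gaussian proposal, and a known noise level tending to zero. In this setting *VAE* loses no test log-likelihood. The best fixed point of *VAEM* loses $\Theta(\alpha^2\log m)$ for all $2\le m\le e^{cd}$. For fixed $m$ and $d\to\infty$, its loss converges to $\alpha^2e_m^2/36$, where $e_m$ is the expected maximum of $m$ standard normal variables.

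In the same setting we prove a lower bound for every monotone reweighting of the proposal. If $\log m=o(d)$ and the reweighting reduces the KL divergence to the posterior by a large amount $\Delta$ at a fixed point, then the loss there is at least $(1-o(1))\Delta^2/d$. The constant 1 is optimal.

**Keywords:** Generative model, EM algorithm, Importance sampling, Annealing strategy, Incomplete data, Lower bound

## 1 Introduction

Latent variable models are often trained by the variational auto encoder (*VAE*, Kingma and Welling [2013]), which replaces the posterior by a tractable approximation. Importance sampling is a standard way to reduce the resulting bias. Burda et al. [2015] used it to tighten the evidence lower bound (ELBO), and Bornschein and Bengio [2015] used it to reweight the wake-sleep updates. Rainforth et al. [2018] showed that many samples degrade the signal-to-noise ratio of the encoder gradient while improving that of the decoder gradient. They proposed to mix the bounds, or to train the two networks on different bounds. The *VAEM* algorithm of Kim [2019] keeps the ELBO for the encoder and anneals the decoder update from the variational E-step to the importance-weighted one.

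The existing theory describes two regimes. When the number $m$ of samples is large, the bias of the E-step is $O(1/m)$ under moment conditions [Agapiou et al., 2017; Daudel and Roueff, 2024]. Maximum likelihood is recovered as $m\to\infty$ [Chérief-Abdellatif et al., 2025; Rohleff and Schropp, 2026]. When the latent dimension is large, accurate importance sampling typically needs exponentially many samples [Bengtsson et al., 2008; Chatterjee and Diaconis, 2018]. In Gaussian examples, fewer samples close only a vanishing fraction of the variational gap [Daudel et al., 2023].

These results limit the benefit of a moderate $m$, but they do not say whether it harms the fitted model. The closest warning is due to Turner and Sahani [2011], who gave examples where a tighter variational bound yields a more biased estimate. Kim [2019, Section 3.4.4] observed that a larger $m$ sometimes lowered the test log-likelihood of *VAEM*, and suggested poor local optima as a reason.

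In this paper, we construct a linear Gaussian model with incomplete data in which the harm can be determined sharply. All results on this model concern population updates, an exactly optimized diagonal Gaussian proposal, and the small-noise limit. There *VAE* is exact, whereas every fixed point of *VAEM* loses at least a constant times $\alpha^2\log m$ until $m$ is exponential in the latent dimension. No initialization or annealing schedule can therefore lead to a good fixed point. We also show that, in this range of $m$, every monotone reweighting that substantially improves the posterior approximation must pay for it in test log-likelihood.

Section 2 reviews the methods. Section 3 presents the example and the theorems, and Section 4 concludes. All proofs are in Appendix A.

## 2 Review of existing methods

Let $\mathbf x^{(o)}$ be the observed part of a datum $\mathbf x$, where the pattern $o$ is independent of $\mathbf x$. We write $p$ for the model posterior $p(\mathbf z|\mathbf x^{(o)};\theta)$. Expectations over data are taken under the true distribution. The letters $c,C$ denote positive absolute constants whose values may change.

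### 2.1 *VAE* [Kingma and Welling, 2013]

*VAE* maximizes
$$\mathbb E\big[\log p(\mathbf x^{(o)};\theta)-KL(q\|p)\big]$$
over $\theta$ and over Gaussian distributions $q$ with diagonal covariance. Throughout the paper, $q$ is the exact maximizer for the given datum and the given $\theta$. Thus our lower bounds are not caused by a small or badly trained encoder network.

### 2.2 *VAEM* [Kim, 2019]

The P-step of *VAEM* chooses the same $q$. The E-step draws $\mathbf z_1,\dots,\mathbf z_m$ from $q$ and forms normalized weights $\omega_h\propto p(\mathbf z_h)/q(\mathbf z_h)$. Let $r_m$ be the law of one draw resampled with these weights [Cremer et al., 2017], and put $r=\alpha r_m+(1-\alpha)q$ for $\alpha\in[0,1]$. The mean gradient used in the M-step is
$$F(\theta)=\mathbb E\,\mathbb E_{\mathbf z\sim r}\big[\nabla_\theta\log p(\mathbf x^{(o)},\mathbf z;\theta)\big].\tag{2.1}$$
We call $\theta$ a *fixed point* if $F(\theta)=0$.

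The version for incomplete data, *missVAEM*, also draws the missing coordinates from the current decoder. They do not enter the weights and their score has mean zero, so its mean gradient is again (2.1).

### 2.3 Other weighting rules

One may also temper the weights or keep only the best draw, as in Li and Turner [2016]. The following definition covers such variants.

**Definition 2.3.1.** *A monotone E-step of size $m$ uses in (2.1) a probability density $r=g(p/q)\,q$, where $g$ is nondecreasing with values in $[0,m]$. The function $g$ may depend measurably on the datum and on the parameters.*

Consider any symmetric rule that turns $m$ importance ratios into nonnegative weights summing to one, with each weight nondecreasing in its own ratio. It is a monotone E-step, with $g(v)=m\,\mathbb E[\text{first weight}\mid\text{first ratio}=v]$. In particular, *VAEM* is one.

## 3 Proposed example and lower bounds

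### 3.1 Motivation

Consider probabilistic PCA [Tipping and Bishop, 1999],
$$\mathbf z\sim\mathcal N(0,I_d),\qquad \mathbf x\,|\,\mathbf z\sim\mathcal N(W\mathbf z,\sigma^2I).$$
Here $\sigma>0$ is known, the parameter $\theta=W$ is unconstrained, and $W_*$ is its true value. Define
$$\mathcal E(W)=\mathbb E\log\frac{p(\mathbf x^{(o)};W_*)}{p(\mathbf x^{(o)};W)},\qquad \Delta(W)=\mathbb E\big[KL(q\|p)-KL(r\|p)\big].$$
The *loss* $\mathcal E$ is the deficit in expected test log-likelihood per datum. By the data processing inequality, lower bounds on $\mathcal E$ also hold for fully observed test data. The *gain* $\Delta$ measures how much reweighting improves the posterior approximation.

Let $W_o$ consist of the observed rows of $W$. Then $p=\mathcal N(\mu,\Lambda^{-1})$ and $q=\mathcal N(\mu,D^{-1})$, where
$$\Lambda=I+\sigma^{-2}W_o'W_o,\qquad \mu=\sigma^{-2}\Lambda^{-1}W_o'\mathbf x^{(o)},\qquad D=\operatorname{diag}\Lambda .$$
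Put $\zeta=D^{1/2}(\mathbf z-\mu)$ and $R=D^{-1/2}\Lambda D^{-1/2}$, which is a correlation matrix. Under $q$ the vector $\zeta$ is standard normal, and $\log(p/q)$ equals, up to a constant,
$$u=\tfrac12\zeta'(I-R)\zeta,\qquad \mathbb E_qu=0.$$

The statistic $\zeta'R\zeta$ has mean $d$ under both $p$ and $q$. So the variational E-step computes this moment exactly, however far $q$ is from $p$. A partial correction can only disturb it, and we measure the disturbance by
$$b:=d-\mathbb E_r[\zeta'R\zeta]=2\mathbb E_ru-\big(\mathbb E_r\|\zeta\|^2-d\big).\tag{3.1}$$
This moment controls the scale of the fitted decoder, which leads to the following bound.

**Proposition 3.1.1.** *For any $W_*$, any $\sigma>0$ and any distribution of $o$, every fixed point of a monotone E-step satisfies*
$$\mathcal E(W)\ge\frac{\big(\mathbb Eb-\mathbb E\operatorname{tr}\Lambda^{-1}\big)_+^2}{4d}.$$

With complete data, a rotation of $W$ makes the posterior diagonal [Lucas et al., 2019], and then $b=0$. We therefore need missing patterns whose posteriors cannot be diagonalized together, arranged so that *VAE* remains unbiased.

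### 3.2 Example with incomplete data

Let $d=2n$, and let $A$ be the $4\times2$ matrix with rows
$$\sqrt{2/3}\,\big(\cos(j\pi/4),\ \sin(j\pi/4)\big),\qquad j=0,1,2,3.$$
The true decoder is $W_*=I_n\otimes A\in\mathbb R^{2d\times d}$. In each of the $n$ blocks of four coordinates, one coordinate is missing, chosen uniformly and independently. Thus $o=(j_1,\dots,j_n)$ is uniform on $\{0,1,2,3\}^n$. The matrix $G_o=W_{*o}'W_{*o}$ is block diagonal with blocks $I_2-S_{j_l}/3$, where
$$S_0=-S_2=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad S_1=-S_3=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The learner searches over all of $\mathbb R^{2d\times d}$.

### 3.3 Theoretical analysis

All three theorems concern the example of Section 3.2. The first says that there is no variational bias to correct.

**Theorem 3.3.1.** *Fix $d$. The VAE objective has a maximizer for every $\sigma>0$, and any choice of maximizers $\hat W_\sigma$ satisfies $\mathcal E(\hat W_\sigma)\to0$ as $\sigma\to0$.*

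The second applies to every monotone weighting rule.

**Theorem 3.3.2.** *There is an absolute constant $C_0$ with the following property. Fix $d$ and $m$ such that $\epsilon:=C_0\sqrt{\log(md)/d}<1$. Let $\sigma_\nu\to0$, and let $W_\nu$ be any fixed point of any monotone E-step of size $m$ at noise level $\sigma_\nu$. Then*
$$\liminf_{\nu\to\infty}\left[\mathcal E(W_\nu)-\frac{\big((1-\epsilon)\Delta(W_\nu)-1\big)_+^2}{d}\right]\ge0 .$$

The third determines the best that *VAEM* can do. Let
$$\mathcal E_*(\alpha,m,d)=\liminf_{\sigma\to0}\ \inf\{\mathcal E(W):W\text{ is a fixed point of VAEM}\},$$
and let $e_m$ be the expected maximum of $m$ independent standard normal variables.

**Theorem 3.3.3.** *Let $\alpha\in(0,1]$ and $m\ge2$. For each $d$, VAEM has a fixed point for all sufficiently small $\sigma$. Moreover:*

*(a) If $m\le e^{cd}$, then $c\,\alpha^2\log m\le\mathcal E_*(\alpha,m,d)\le C\alpha^2\log m$.*

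*(b) For every $m\ge2$, $\mathcal E_*(\alpha,m,d)\le\alpha^2C^d/m^2$.*

*(c) For fixed $\alpha$ and $m$,*
$$\lim_{d\to\infty}\mathcal E_*(\alpha,m,d)=\frac{\alpha^2e_m^2}{36}.$$
*There are fixed points at which both $\mathcal E$ and $\Delta^2/d$ tend to this value as $\sigma\to0$ and then $d\to\infty$.*

By (a), the loss grows to order $d$ as $m$ increases. By (b), the exponential range in (a) cannot be extended beyond a change of the constant in the exponent. By (c), the leading constant in Theorem 3.3.2 is optimal.

### 3.4 Role of annealing

Kim [2019, Section 3.3.2] motivates annealing by approximating the bias of the update by $1-\alpha$ times the variational bias. This treats the importance-weighted term as unbiased. In our example the dependence is reversed: the limit in Theorem 3.3.3(c) is strictly increasing in both $\alpha$ and $m$. Since $\mathcal E_*$ is an infimum over all fixed points, local optima play no part in this.

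**Remark 3.4.1.** The source of the loss is that the two networks follow different objectives. Let $L_m$ be the $m$-sample bound of Burda et al. [2015], and dilate $q$ about $\mu$ by a factor $\tau$. By reparametrization, the derivative of $\alpha L_m+(1-\alpha)L_1$ at $\tau=1$ is $d-\mathbb E_r[(\mathbf z-\mu)'\Lambda(\mathbf z-\mu)]$, which is $b$. A proposal centred at $\mu$ and stationary for this combined objective would have $b=0$. Our lower bounds do not apply to such jointly trained methods.

## 4 Conclusions

We gave a well-specified model with incomplete data in which, as the noise vanishes, importance weighting of the ELBO-optimal diagonal proposal turns an exact method into an inexact one. We found the order of the loss of *VAEM* up to exponentially many samples, and its constant for fixed $m$ in high dimension. We also proved an optimal trade-off for all monotone E-steps. Hence no general theorem can guarantee that such an E-step is at least as good as *VAE*.

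These results do not contradict the gains reported by Kim [2019] for deep decoders, where *VAE* has a bias of its own. We have not quantified how small $\sigma$ must be. Finding the noise level at which reweighting begins to help is left open.

## Appendix A

### A.1 Proof of Proposition 3.1.1

Since $u$ is even in $\zeta$, the density $r$ has mean $\mu$. Let $V$ be its covariance. For any matrix $H$ of the same size as $W$,
$$\sigma^2\langle F(W),H\rangle=\mathbb E\big[(\mathbf x^{(o)}-W_o\mu)'H_o\mu-\operatorname{tr}(H_o'W_oV)\big].\tag{A.1}$$
Take $H=W$, and use $W_o'(\mathbf x^{(o)}-W_o\mu)=\sigma^2\mu$ and $\operatorname{tr}(\Lambda V)=d-b$. This gives
$$\langle F(W),W\rangle=\mathbb E\|\mu\|^2+\mathbb E\operatorname{tr}V-d+\mathbb Eb.\tag{A.2}$$
So at a fixed point, $t:=\mathbb E\,\mathbb E_p\|\mathbf z\|^2/d$ satisfies
$$0<t\le1-(\mathbb Eb-\mathbb E\operatorname{tr}\Lambda^{-1})/d.$$

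We now take one exact EM step in the scale of the prior, as in parameter expansion [Liu et al., 1998]. The decoder $\sqrt t\,W$ with prior $\mathcal N(0,I)$ has the same marginal as the decoder $W$ with prior $\mathcal N(0,tI)$. By Jensen's inequality,
$$\mathcal E(W)\ge\mathcal E(W)-\mathcal E(\sqrt t\,W)=\mathbb E\log\mathbb E_p\frac{\mathcal N(\mathbf z;0,tI)}{\mathcal N(\mathbf z;0,I)}\ge\frac d2(t-1-\log t).$$
Finally, $t-1-\log t\ge(1-t)_+^2/2$. □

### A.2 Lemmas on the example

For an invertible $d\times d$ matrix $B$, let $R_o(B)$ be $B'G_oB$ rescaled to have unit diagonal, and let
$$\mathcal K(B)=KL\big(\mathcal N(0,I)\,\|\,\mathcal N(0,BB')\big)=\tfrac12\big(\|B^{-1}\|_F^2-d+2\log|\det B|\big).$$

**Lemma A.2.1.** *Fix $d$. Suppose $\sigma_\nu\to0$ and $\mathcal E(W_\nu)$ is bounded. Along a subsequence, $W_\nu\to W_*B$ for an invertible $B$. Along this subsequence, $\Lambda^{-1}\to0$ and $R\to R_o(B)$ for every $o$, and $\liminf\mathcal E(W_\nu)\ge\mathcal K(B)$.*

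**Proof.** Let $\Sigma_o(W)=W_oW_o'+\sigma^2I$. Pattern $o$ contributes $4^{-n}\cdot\frac12\sum_j(\tau_j-1-\log\tau_j)$ to the loss, where the $\tau_j$ are the eigenvalues of $\Sigma_o(W)^{-1}\Sigma_o(W_*)$. Hence, for some $L$ and all $\nu$ and $o$,
$$L^{-1}\Sigma_o(W_*)\preceq\Sigma_o(W_\nu)\preceq L\,\Sigma_o(W_*).$$
So $W_\nu$ is bounded, and any limit point $W$ satisfies $W_o=W_{*o}B_o$ with $B_o$ invertible. Two patterns share at least two rows in every block, and any two rows of $A$ are independent. Therefore all $B_o$ equal one matrix $B$.

Now $\sigma^2\Lambda\to B'G_oB$, which gives the claims on $\Lambda$ and $R$. For the last claim, apply the data processing inequality to the map $\mathbf x^{(o)}\mapsto G_o^{-1}W_{*o}'\mathbf x^{(o)}$. The two image covariances tend to $I$ and $BB'$. □

Call a correlation matrix *spread* if at least $\gamma d$ of its eigenvalues are smaller than $1-\gamma$. The absolute constant $\gamma$ is fixed by the next lemma.

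**Lemma A.2.2.** *There is $\gamma\in(0,1)$ such that $\Pr\{R_o(B)\text{ is not spread}\}\le e^{-cd}$ for every invertible $B$.*

**Proof.** Rescaling the columns of $B$ does not change $R_o(B)$, so assume they are unit vectors. Draw three independent patterns, indexed by $k=0,1,2$. Write $G_k$ and $R_k$ for the corresponding matrices, and put $D_k=\operatorname{diag}(B'G_kB)$. The spectra of $G_k$ and $D_k$ lie in $[2/3,4/3]$.

Let $J$ count the blocks in which the three patterns delete rows $0,1,2$ respectively. Then $J\sim\mathrm{Bin}(n,1/64)$, and Chernoff's bound gives $\Pr(J<n/128)\le e^{-n/512}$.

Suppose none of the $R_k$ is spread. Take the polar decomposition $G_k^{1/2}BD_k^{-1/2}=U_kR_k^{1/2}$. The eigenvalues $\lambda_j$ of $R_k$ sum to $d$, so
$$\|R_k^{1/2}-I\|_F^2=2\sum_j(1-\sqrt{\lambda_j})\le2\sum_j(1-\lambda_j)_+\le4\gamma d.$$
Write $X\approx Y$ when $\|X-Y\|_F\le C\sqrt{\gamma d}$, with $C$ independent of $\gamma$. The matrices $B_k=G_k^{-1/2}U_kD_k^{1/2}$ satisfy $B_k\approx B$ and $B_k'G_kB_k=D_k$. They and their inverses have operator norm at most $\sqrt2$. Hence $B_0'G_kB_0\approx D_k$. Multiplying on the left by $(B_0'G_0B_0)^{-1}=D_0^{-1}$ gives
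$$B_0^{-1}G_0^{-1}G_kB_0\approx D_0^{-1}D_k .$$
Diagonal matrices commute, so the commutator of $G_0^{-1}G_1$ and $G_0^{-1}G_2$ is $\approx0$.

In each of the $J$ blocks, $G_0^{-1}G_2$ equals $\operatorname{diag}(2,1/2)$ and $G_0^{-1}G_1$ is a fixed non-diagonal matrix. The squared Frobenius norm of the commutator is therefore at least $cJ$, and so $J\le C\gamma d$. For small $\gamma$ this forces $J<n/128$. Thus the cube of the probability in the lemma is at most $e^{-n/512}$. □

### A.3 Lemmas on reweighting

In this section $R$ is a given correlation matrix, and $\mathbb E$ and $\Pr$ refer to standard normal $\zeta$. A monotone E-step has density $g(u)$ with respect to $q$, for some nondecreasing $g$ with values in $[0,m]$. In particular, $\mathbb E_ru=\operatorname{Cov}(u,g(u))\ge0$.

When $R$ is spread, let $N\sim\chi^2_k$ be the squared norm of the projection of $\zeta$ onto the eigenvectors with eigenvalue below $1-\gamma$. Then $k\ge\gamma d$. Polar coordinates in this subspace give
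$$u=\Theta N+Y,\qquad\Theta\ge\gamma/2,\qquad(\Theta,Y)\text{ independent of }N.\tag{A.3}$$

**Lemma A.3.1.** *Let $C_0$ be sufficiently large and suppose $\epsilon=C_0\sqrt{\log(md)/d}<1$. If $R$ is spread, every monotone E-step of size $m$ satisfies $b\ge2(1-\epsilon)\mathbb E_ru-1$.*

**Proof.** The condition on $\epsilon$ ensures $k\ge4$ and $\log(md)\le d$.

[Step 1.] We bound the hazard rate of $u$. The $\chi^2_k$ density $f_k$ is bounded and continuous. Integrating its derivative gives, for all real $y$,
$$f_k(y)=\mathbb E\Big[\frac{N-k+2}{2N};\,N>y\Big].$$
By (A.3), $u$ has the continuous density
$$f(s)=\mathbb E\Big[\frac1\Theta f_k\Big(\frac{s-Y}{\Theta}\Big)\Big]=\mathbb E\Big[\frac{N-k+2}{2\Theta N};\,u>s\Big]\le\frac{\mathbb E[(N-k+2)_+;\,u>s]}{\gamma(k-2)}.$$
Laurent and Massart [2000, Lemma 1] show that $\Pr(N\ge k+2\sqrt{ky}+2y)\le e^{-y}$ for $y>0$. Integrating this bound, the conditional mean of $(N-k+2)_+$ on any event of probability at least $(md)^{-2}$ is at most $C\sqrt{d\log(md)}$. Hence
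$$f(s)\le\epsilon\Pr(u>s)\quad\text{whenever }\Pr(u>s)\ge(md)^{-2}.\tag{A.4}$$

[Step 2.] We show that, for all $s\in[-\infty,\infty]$,
$$\mathbb E[\|\zeta\|^2-d;\,u>s]\le2\epsilon\,\mathbb E[u;\,u>s]+1/m.\tag{A.5}$$
Infinite $s$ is trivial. Also $\mathbb E[u;u>s]\ge0$, because $\mathbb Eu=0$. Since $u$ is a quadratic form, $\Pr\{u(\tau\zeta)>s\}=\Pr(u>s/\tau^2)$. Differentiating at $\tau=1$, with the left side written as an integral against the $\mathcal N(0,\tau^2I)$ density, gives
$$\mathbb E[\|\zeta\|^2-d;\,u>s]=2sf(s).$$
This proves (A.5) for $s\le0$. If $s>0$ and (A.4) applies, then
$$2sf(s)\le2\epsilon s\Pr(u>s)\le2\epsilon\,\mathbb E[u;u>s].$$
Otherwise, the Cauchy–Schwarz inequality bounds the left side of (A.5) by $\sqrt{2d}/(md)\le1/m$.

[Step 3.] Write $g(u)=\int_0^mI(g(u)>y)\,dy$. Up to a null set, each event in the integrand has the form $\{u>s\}$. Integrating (A.5) gives $\mathbb E_r\|\zeta\|^2-d\le2\epsilon\,\mathbb E_ru+1$. Now use (3.1). □

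Let $b_m(R)$ be the value of $b$ for $r=r_m$, so that $b=\alpha b_m(R)$ for *VAEM*. It is continuous in $R$ by dominated convergence. Let $\zeta_1,\dots,\zeta_m$ be the standardized draws and $u_h=u(\zeta_h)$, so that $\omega_h\propto e^{u_h}$.

**Lemma A.3.2.** *Let $m\ge2$.*

*(i) $b_m(R)=2\,\mathbb E\sum_h\omega_h^2u_h\ge0$.*

*(ii) If $R$ is spread and $m\le e^{cd}$, then $b_m(R)\ge c\sqrt{d\log m}$.*

*(iii) Fix $m$ and $L$. Uniformly over $\|R\|_{op}\le L$, both $b_m(R)$ and $2\mathbb E_{r_m}u$ equal $\sqrt2\,e_m\|R-I\|_F+o(\sqrt d)$ as $d\to\infty$.*

*(iv) If all eigenvalues of $R$ lie in $[2/3,4/3]$ and at least half are at most 1, then*
$$b_m(R)\le\min\{2d/3,\ C\sqrt{d\log m},\ C^d/m\}.$$

**Proof.** (i) For a spectral projection $\Pi$ of $R$, Gaussian integration by parts gives
$$\mathbb E\sum_h\omega_h\|\Pi\zeta_h\|^2-\operatorname{rank}\Pi=\mathbb E\sum_h\omega_h(1-\omega_h)\,\zeta_h'\Pi(I-R)\zeta_h.\tag{A.6}$$
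Taking $\Pi=I$ and using (3.1) gives the formula, which is an instance of the squared-weight identity of Tucker et al. [2019]. Its right side equals $2m\operatorname{Cov}(u_1,\mathbb E[\omega_1^2|u_1])$. This is nonnegative because the conditional expectation increases with $u_1$.

(ii) By Stirling's formula and $y-y^2/2\le\log(1+y)\le y$, the density of $(N-k)/\sqrt k$ at $y\ge0$ is at least $ce^{-y^2/4-y}$. Integrating over $[\sqrt{\log m},\sqrt{\log m}+1]$ gives
$$\Pr(N>k+\sqrt{k\log m})\ge c/m.$$
Also $\Pr(N\le k)\ge1/2$.

Let $\Psi$ be the distribution function of $u$, let $s_0$ be a median of $\Theta k+Y$, and put $\ell=(\gamma/2)\sqrt{k\log m}$. By (A.3), $\Psi(s_0)\ge1/4$ and $1-\Psi(s_0+\ell)\ge c/m$. Since $\mathbb Eu=0$,
$$\mathbb E\max_hu_h=\int(\Psi-\Psi^m)\ge\frac\ell4\big(1-(1-c/m)^{m-1}\big)\ge c\sqrt{d\log m}.$$
The entropy of the weights is at most $\log m$, so $\sum_h\omega_hu_h\ge\max_hu_h-\log m$.

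If the constant in $2\le m\le e^{cd}$ is small enough, then $d$ is large, $\epsilon\le1/2$, and $\mathbb E_{r_m}u\ge c\sqrt{d\log m}\ge2$. Lemma A.3.1 gives the claim.

(iii) In an eigenbasis of $R$, $u=\frac12\sum_j(1-\lambda_j)(\xi_j^2-1)$ with independent standard normal $\xi_j$. Its variance is $\|R-I\|_F^2/2$. It suffices to treat sequences with $\|R-I\|_F/\sqrt d\to v$.

Both $\sum_h\omega_h^2u_h$ and $\sum_h\omega_hu_h$ are bounded in absolute value by $\max_h|u_h|$, whose second moment is at most $m\|R-I\|_F^2/2$. This settles the case $v=0$. It also gives uniform integrability after division by $\sqrt d$.

If $v>0$, Lyapunov's theorem shows that the $u_h/\sqrt d$ converge jointly to independent $\mathcal N(0,v^2/2)$ variables. The gap between the two largest $u_h$ then diverges in probability, so the largest weight tends to 1. Both sums, divided by $\sqrt d$, therefore have means tending to $ve_m/\sqrt2$.

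(iv) Apply (A.6) with $\Pi$ the projection for the eigenvalues at most 1. The right side is nonnegative, so $\mathbb E_{r_m}\zeta'R\zeta\ge\frac23\cdot\frac d2$. This is the first bound.

By (i) and Bernstein's inequality, $b_m\le2\mathbb E\max_h|u_h|\le C(\sqrt{d\log m}+\log m)$. Together with the first bound, this gives the second.

For the third, use $\omega_1\le e^{u_1}/\sum_{h\ge2}e^{u_h}$ and Jensen's inequality to get
$$b_m\le\frac{2m}{(m-1)^2}\,\mathbb E\big[|u|e^{2u}\big]\,\mathbb E\big[e^{-2u}\big].$$
Both expectations are at most $C^d$, because $|2u|\le\|\zeta\|^2/3$. □

### A.4 Proof of Theorem 3.3.1

*VAE* minimizes $\mathcal E+\Gamma$, where
$$\Gamma(W)=\mathbb E\,KL(q\|p)=-\tfrac12\mathbb E\log\det R\ge0.$$
The sum is continuous and tends to infinity with $\|W\|_F$, so a minimizer exists. Put $\Gamma_0(B)=-\frac12\mathbb E\log\det R_o(B)$.

[Step 1.] We show that $\mathcal K(B)+\Gamma_0(B)\ge\Gamma_0(I)$, with equality only if $B$ is orthogonal. For a unit vector $v$, let $\psi(v)=\mathbb E\log(v'G_ov)$. If $v$ lies in one block, at angle $\varphi$, then
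$$\psi(v)=\tfrac14\log\Big[\big(1-\tfrac19\cos^22\varphi\big)\big(1-\tfrac19\sin^22\varphi\big)\Big]\ge\tfrac14\log\tfrac89,$$
with equality for coordinate vectors. For general $v$, the value $v'G_ov$ is a convex combination of one-block values. So the same lower bound follows from concavity of the logarithm.

Let $\beta_i$ be the columns of $B$. Expanding the determinant gives
$$\mathcal K(B)+\Gamma_0(B)-\Gamma_0(I)=\frac12\Big[\|B^{-1}\|_F^2-d+\sum_i\log\|\beta_i\|^2\Big]+\frac12\sum_i\Big[\psi\Big(\frac{\beta_i}{\|\beta_i\|}\Big)-\frac14\log\frac89\Big].$$
The last sum is nonnegative. Row $i$ of $B^{-1}$ has inner product 1 with $\beta_i$, so the first bracket is at least
$$\sum_i\big(\|\beta_i\|^{-2}-1+\log\|\beta_i\|^2\big)\ge0.$$
It vanishes only if all $\|\beta_i\|=1$ and $B^{-1}=B'$.

[Step 2.] We have $(\mathcal E+\Gamma)(\hat W_\sigma)\le\Gamma(W_*)\to\Gamma_0(I)$, so the losses are bounded. Let $E$ be a limit point of the losses. Lemma A.2.1 gives $B$ with
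$$\mathcal K(B)+\Gamma_0(B)\le E+\Gamma_0(B)\le\Gamma_0(I).$$
By Step 1, both inequalities are equalities and $B$ is orthogonal. Hence $E=\mathcal K(B)=0$. □

### A.5 Proof of Theorem 3.3.2

For each datum,
$$KL(q\|p)-KL(r\|p)=\mathbb E_ru-KL(r\|q),\qquad0\le KL(r\|q)\le\log m.\tag{A.7}$$
Since $r\le mq$ and $u\le\|\zeta\|^2/2$, we get $\Delta\le\mathbb E\,\mathbb E_ru\le md/2$. If the theorem fails, it therefore fails along a subsequence with bounded loss. Pass to the further subsequence given by Lemma A.2.1.

Being spread is an open condition. So for large $\nu$, Lemma A.3.1 applies to every pattern for which $R_o(B)$ is spread. For the other patterns, (3.1) gives $b\ge2\mathbb E_ru-md$. Using $\mathbb E_ru\ge0$ and Lemma A.2.2,
$$\mathbb Eb\ge2(1-\epsilon)\Delta-1-md\,e^{-cd}.$$
The condition $\epsilon<1$ means $md<e^{d/C_0^2}$, so $md\,e^{-cd}\le1$ when $C_0$ is large. Hence $\mathbb Eb\ge2\big((1-\epsilon)\Delta-1\big)$. Since $\Lambda^{-1}\to0$, Proposition 3.1.1 gives the asserted inequality along the subsequence, which is a contradiction. □

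### A.6 Proof of Theorem 3.3.3

Write $\bar b(B)=\mathbb E\,b_m(R_o(B))$ and $t_*=1-\alpha\bar b(I)/d$. A block of $R_o(I)$ has eigenvalues $1,1$ if $j_l$ is even and $2/3,4/3$ if $j_l$ is odd. By Lemma A.3.2(i) and (iv), $t_*\in[1/3,1]$.

Steps 1 to 3 construct fixed points and prove the upper bounds. Steps 4 and 5 prove the lower bounds.

[Step 1.] Let $\tilde W$ be $W_*$ with the sign of each odd-numbered row $j$ reversed. Then $W_*'\tilde W=0$. We show that $F$ maps the plane $\mathcal P=\operatorname{span}(W_*,\tilde W)$ into itself.

Let $Q$ be a signed permutation matrix on $\mathbb R^d$ that maps blocks to blocks. It permutes the rows of $W_*$ up to sign and preserves the parity of $j$. So there is a signed permutation matrix $T$, also mapping blocks to blocks, with $WQ=TW$ for all $W\in\mathcal P$.

The change of variables $(\mathbf x,\mathbf z)\mapsto(T\mathbf x,Q\mathbf z)$ preserves the data distribution, the missing mechanism, the prior and the diagonal Gaussian family. Hence $F(TWQ')=TF(W)Q'$, and so $F(W)Q=TF(W)$ for $W\in\mathcal P$.

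The matrices $Q$ that fix a given row of $W_*$ include the reflection about that row within its block and $-I$ on every other block. They must fix the corresponding row of $F(W)$, which is therefore a multiple of the given row. The matrices $Q$ act transitively on the even rows and on the odd rows, up to sign. So the multiple depends only on the parity, and $F(W)\in\mathcal P$.

[Step 2.] Fix $d$, $m$ and a small $\eta>0$. Consider $W=aW_*+s\tilde W$ on the rectangle
$$|a-t_*^{-1/2}|\le\eta,\qquad|s|\le\sigma^{3/2}.$$
Here $V\preceq mD^{-1}=O(\sigma^2)$. By (A.2), uniformly on the rectangle as $\sigma\to0$,
$$\langle F(W),W\rangle\to d\,(a^{-2}-t_*).\tag{A.8}$$

Next take $H=\tilde W$ in (A.1). The expectation of the first term is smooth in $(a,s,\sigma^2)$ near $s=\sigma^2=0$. At $\sigma=0$ it equals
$$\mathbb E\operatorname{tr}\big[W_{*o}'(I-P_o)\tilde W_oW_o^+W_{*o}\big],$$
where $W_o^+$ is the pseudoinverse and $P_o=W_oW_o^+$. We have $(I-P_o)W_{*o}=-(s/a)(I-P_o)\tilde W_o$ and $W_o^+W_{*o}=I/a+O(s)$. Therefore
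$$\sigma^2\langle F(W),\tilde W\rangle=-\frac{\kappa s}{a^2}+O(s^2+\sigma^2),\qquad\kappa=\mathbb E\|(I-P_{*o})\tilde W_o\|_F^2,\tag{A.9}$$
where $P_{*o}=W_{*o}W_{*o}^+$. If $\kappa=0$, the shared-rows argument of Lemma A.2.1 gives $\tilde W=W_*B$ for some $B$. This contradicts $W_*'\tilde W=0$ and $\tilde W\ne0$. So $\kappa>0$.

For small $\sigma$, the left side of (A.8) has opposite signs on the two sides $a=t_*^{-1/2}\pm\eta$. The left side of (A.9) has opposite signs on the two sides $s=\pm\sigma^{3/2}$. By the Poincaré–Miranda theorem [Kulpa, 1997], two continuous functions with this sign pattern have a common zero in the rectangle. By Step 1, $F(W)=0$ there. Letting $\eta\to0$ slowly gives fixed points $W_\sigma$, for all small $\sigma$, with $a\to t_*^{-1/2}$ and $s=o(\sigma)$.

[Step 3.] Since $s=o(\sigma)$,
$$\Sigma_o(W_*)^{-1/2}\,\Sigma_o(W_\sigma)\,\Sigma_o(W_*)^{-1/2}\to t_*^{-1}P_{*o}+(I-P_{*o}).$$
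Hence
$$\mathcal E_*\le\lim_{\sigma\to0}\mathcal E(W_\sigma)=\frac d2(t_*-1-\log t_*)\le\frac{C\alpha^2\bar b(I)^2}{d}.\tag{A.10}$$
Lemma A.3.2(iv) now gives (b). It also gives the upper bound in (a), for all $m\ge2$.

Next, $\|R_o(I)-I\|_F^2$ is $2/9$ times a $\mathrm{Bin}(n,1/2)$ variable. So $\mathbb E\|R_o(I)-I\|_F=\sqrt{d/18}+o(\sqrt d)$. For fixed $m$, Lemma A.3.2(iii) gives $\bar b(I)/\sqrt d\to e_m/3$. The limit in (A.10) therefore tends to $\alpha^2e_m^2/36$.

The gain of *VAEM* is continuous in the matrices $R$, which tend to $R_o(I)$. By (A.7) and Lemma A.3.2(iii), $\lim_{\sigma\to0}\Delta(W_\sigma)/\sqrt d\to\alpha e_m/6$. This proves the upper bound and the last assertion in (c).

[Step 4.] Choose $\sigma_\nu\to0$ and fixed points whose losses tend to $\mathcal E_*<\infty$. Lemma A.2.1 and Proposition 3.1.1 give an invertible $B$ with
$$\mathcal K(B)\le\mathcal E_*,\qquad\mathcal E_*\ge\frac{\alpha^2\bar b(B)^2}{4d}.\tag{A.11}$$
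If $2\le m\le e^{cd}$ with $c$ small, then $d$ is large, and $R_o(B)$ is spread with probability at least $1/2$ by Lemma A.2.2. Lemma A.3.2(i) and (ii) give $\bar b(B)\ge c\sqrt{d\log m}$. This proves the lower bound in (a).

[Step 5.] Fix $m$ and let $d\to\infty$. Implied constants may now depend on $m$. By (A.11) and Step 3, the singular values $\rho_j$ of $B$ satisfy
$$\sum_j(\rho_j^{-2}-1+2\log\rho_j)=2\mathcal K(B)=O(1).$$
So they lie in a fixed compact subset of $(0,\infty)$, and $\sum_j(\rho_j-1)^2=O(1)$. The orthogonal polar factor $U$ of $B$ thus satisfies $\|B-U\|_F=O(1)$. Consequently $\|R_o(B)\|_{op}=O(1)$ and $\|R_o(B)-R_o(U)\|_F=O(1)$, uniformly in $o$.

By (A.11) and Lemma A.3.2(iii), the lower bound in (c) follows once we show, uniformly over orthogonal $U$, that
$$\mathbb E\|R_o(U)-I\|_F\ge\sqrt{d/18}-O(1).\tag{A.12}$$

Let $M=U'G_oU$ and $y_i=M_{ii}-1\in[-1/3,1/3]$. Since $(M-I)^2=I/9$, we have $\sum_{j\ne i}M_{ij}^2=1/9-y_i^2$. Using $\{(1+y_i)(1+y_j)\}^{-1}\ge e^{-y_i-y_j}\ge1-y_i-y_j$ and the symmetry of $M$,
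$$\|R_o(U)-I\|_F^2\ge Z:=\sum_i\big(\tfrac19-y_i^2\big)(1-2y_i)\ge0.$$

Let $v_{il}\in\mathbb R^2$ be block $l$ of column $i$ of $U$. Then $y_i=-\frac13\sum_lv_{il}'S_{j_l}v_{il}$ is a sum of independent symmetric variables, and
$$\mathbb Ey_i^2=\tfrac1{18}\sum_l\|v_{il}\|^4\le\tfrac1{18}.$$
The odd moments of $y_i$ vanish, so $\mathbb EZ\ge d/18$.

Changing one $j_l$ changes the vector $(y_i)$ by at most $\frac23\sum_i\|v_{il}\|^2=\frac43$ in $\ell_1$ norm. So it changes $Z$ by $O(1)$, and the Efron–Stein inequality gives $\operatorname{Var}Z=O(d)$. Finally,
$$\mathbb E\big|\sqrt Z-\sqrt{\mathbb EZ}\big|\le\sqrt{\operatorname{Var}Z/\mathbb EZ}=O(1),$$
which proves (A.12). □
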